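# MODEL SELECTION AMONG ARBITRARY COLLECTIONS UNDER TWO MOMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression on a fixed design with independent centered errors of bounded variance, together with an arbitrary collection of linear models. We show that the oracle inequality of Gaussian model selection remains true, with a universal constant, once a few design points are removed from the loss. Their number is proportional to the weight of the model, and this order is optimal. For the full quadratic loss we prove the same inequality with one additional term, made of the largest squared values of the regression function. Hence complete variable selection is possible at the Gaussian rate under two moments, for every design and every bounded regression function, the bound being unknown. The proofs rest on a deviation inequality for trimmed empirical processes that holds for every linear space and contains no logarithmic factor.

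*Key words and phrases.* Model selection, Variable selection, Heavy tails, Oracle inequality, Trimmed sums, Empirical processes.

## 1. Introduction

Suppose that we wish to recover $s\in\mathbb R^n$ from the observation

$$Y=s+\varepsilon, \tag{1}$$

where the $\varepsilon_i$ are independent and centered, with variances at most $\sigma^2$. We are given linear spaces $(S_m)_{m\in\mathcal M}$ of dimensions $D_m$, and weights $\Delta_m\ge1$ such that $\sum_m e^{-\Delta_m}\le1$. Write $\|\cdot\|$ and $\mathrm d$ for the Euclidean norm and distance. For i.i.d. Gaussian errors, Birgé and Massart (2001) proved that a penalized least-squares estimator $\hat s$ satisfies

$$\mathbb E\|s-\hat s\|^2\le C\inf_{m\in\mathcal M}\left[\mathrm d^2(s,S_m)+\sigma^2(D_m+\Delta_m)\right]. \tag{2}$$

Nothing is assumed about $s$ or the models. In particular (2) covers complete variable selection, where the models are spanned by all subsets of a family of vectors.

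Baraud (2000) obtained inequalities of this kind when the errors have only $p$ moments, with $p>4$ for the quadratic risk. The number of models must then grow at most polynomially. He pointed out that this excludes complete variable selection, and expected that problem to require much stronger integrability.

For (2) as it stands, he was right. Under polynomial tails of order $p$, the minimax risk over vectors with $d$ nonzero coordinates is of order $\sigma^2d(n/d)^{2/p}$, rather than $\sigma^2d\ln(en/d)$ (Comminges, Collier, Ndaoud and Tsybakov (2021); see also Averkamp and Houdré (2003)).

Our aim is to determine how much of (2) is lost, for an arbitrary collection. It turns out that the damage is confined to about $\Delta_m$ design points. Let $\|v\|_{\le k}^2$ be the sum of the $k$ largest $v_i^2$, and $\|v\|_{>k}^2$ the sum of the others. Add $\ln(1+D_m)$ to the weights if necessary, which changes (2) by a factor 2 at most. We build an estimator $\tilde s$ such that, for all $s$ and all $m$,

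$$\mathbb E\|s-\tilde s\|^2_{>C\Delta_m}\le C\left[\mathrm d^2(s,S_m)+\sigma^2(D_m+\Delta_m)\right], \tag{3}$$

and an estimator $\check s$ such that, for all $s$,

$$\mathbb E\|s-\check s\|^2\le C\inf_{m\in\mathcal M}\left[\mathrm d^2(s,S_m)+\sigma^2(D_m+\Delta_m)+\|s\|^2_{\le\Delta_m}\right]. \tag{4}$$

The constant $C$ is universal. The errors need be neither symmetric nor identically distributed. For a collection of polynomial size, (3) discards $O(\ln n)$ points, however large the models are. We also quantify the cost of discarding fewer points, and show that neither the order $\Delta_m$ in (3) nor the last term of (4) can be improved in general.

Earlier extensions of (2) to large collections restrict the errors or the functions. Barron, Birgé and Massart (1999) require exponential moments and a known uniform bound. Sauvé (2009) treats histograms under exponential moments. The $\rho$-estimators of Baraud, Birgé and Sart (2017) need no moments, but they use a model for the error density, and their bounds for linear models are in Hellinger loss with a logarithmic factor. For Mallows-type model averaging under four moments, the remainders of Peng (2025) are polynomial in the number of models.

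A second line of work treats heavy tails through robust comparisons, mostly on a random design: see Lugosi and Mendelson (2020), Lecué and Lerasle (2020), and Oliveira and Resende (2023). These results assume a small-ball property or an equivalence of norms. Li and Neykov (2026) obtain the minimax rate over a star-shaped class under finite variance, assuming a Bernstein-type condition on its increments with a known constant. On a fixed design, the corresponding assumption is that the column space is well spread (see Chen and d'Orsi (2022)). All these conditions limit how much the difference of two candidates can concentrate on a few points. To our knowledge, (3) and (4) are the first oracle inequalities with the Gaussian penalty that hold under finitely many moments for every collection of linear models.

Two ingredients make this possible. The first is a covering lemma, which shows that clipping $k$ coordinates of the vectors of a $D$-dimensional space leaves a set of complexity $D+k$. A union bound would give $D+k\ln(n/k)$. The second is a way of gluing the estimators obtained at different trimming levels, so that the right level need not be known.

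The estimators are defined in Section 2 and the main results are stated in Section 3. Section 4 applies them to variable selection and to Besov balls. Section 5 presents the deviation inequality, and Section 6 contains the main proofs. The Appendix recalls three classical inequalities. The letter $C$ denotes a universal constant whose value may change, and $C(\cdot)$ a constant depending only on its arguments.

## 2. The statistical framework

We observe (1), and the bound $\sigma^2>0$ on the variances is known. A regression function on design points $x_1,\dots,x_n$ is identified with the vector of its values. The collection $(S_m)_{m\in\mathcal M}$ is finite or countable, and the weights $\Delta_m\ge1$ satisfy

$$\sum_{m\in\mathcal M}(1+D_m)e^{-\Delta_m}\le1. \tag{5}$$

**Notations.** Products and squares of vectors are taken coordinatewise. If $v_1^*\ge\dots\ge v_n^*$ are the ordered $|v_i|$, then

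$$\|v\|_{\le k}^2=\sum_{j\le k}(v_j^*)^2,\qquad \|v\|_{>k}^2=\sum_{j>k}(v_j^*)^2 .$$

For positive integers $k$ and $l$, $\|\cdot\|_{\le k}$ is a norm, and

$$\|v\|^2_{\le kl}\le l\|v\|^2_{\le k},\qquad \|u+v\|_{>k+l}\le\|u\|_{>k}+\|v\|_{>l}.$$

Let $\kappa$ and $A$ be the universal constants of Theorem 5.1, and put $\Gamma=2eA$. For every integer $k\ge1$ we set

$$\mathrm{pen}(m,k)=\Gamma\sigma^2(D_m+k)e^{\Delta_m/k}.$$

Since $u\mapsto ue^{\Delta_m/u}$ decreases on $(0,\Delta_m]$,

$$\mathrm{pen}(m,l)\le\mathrm{pen}(m,k)+e\Gamma\sigma^2l\qquad\text{for } l\ge k. \tag{6}$$

The *trimmed sum* of $z\in\mathbb R^n$ is

$$T_k(z)=\min_{|I|\le2\kappa k}\ \max_{J\supset I,\ |J|\le6\kappa k}\ \sum_{i\notin J}z_i,$$

where $I$ and $J$ are subsets of $\{1,\dots,n\}$. Given three vectors $z,z',z''$, the union $J$ of their minimizing sets satisfies

$$|J|\le 6\kappa k,\qquad \sum_{i\notin J}(z_i+z'_i+z''_i)\le T_k(z)+T_k(z')+T_k(z''). \tag{7}$$

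As $T_k(0)=0$, this also applies to two vectors.

We fix a countable dense subset $Q_m$ of each $S_m$. The elements of $\bigcup_mQ_m$ are called *candidates*. We enumerate them and always break ties by taking the first choice, so that our estimators are measurable.

### 2.1. The estimator $\tilde s$

A *level* is a number $\rho=4^j\sigma^2$, with $j\ge0$ an integer. A *label* is a pair $(k,\rho)$, where $k\in\{1,2,4,\dots\}$ and $\rho$ is a level. A candidate $t$ is *$(k,\rho)$-admissible* if $t\in Q_m$ for some $m$ with $\mathrm{pen}(m,k)\le\rho$, and

$$T_l\Big((t'-t)(Y-t)-\tfrac14(t'-t)^2\Big)\le\rho+\mathrm{pen}(m',l) \tag{8}$$

for all $l\ge k$, $m'\in\mathcal M$ and $t'\in Q_{m'}$. In words, the trimmed residuals of $t$ do not point significantly towards any other candidate.

Admissible candidates exist, because $T_l\le0$ when $l\ge n$. Among the labels that have one, keep those that are minimal for the coordinatewise order. They form a finite sequence $(k_j,\rho_j)_{1\le j\le\nu}$, with $k_j$ increasing and $\rho_j$ decreasing.

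Let $t_j$ be a $(k_j,\rho_j)$-admissible candidate. Let $a_j$ be the vector $t_{j+1}-t_j$ with its $6\kappa k_{j+1}$ largest coordinates, in absolute value, set to zero. We define

$$\tilde s=t_1+a_1+\dots+a_{\nu-1}. \tag{9}$$

### 2.2. The estimator $\check s$

For $b\ge0$, let $[v]_b$ be the vector with coordinates $\mathrm{sign}(v_i)(|v_i|-b)_+$. For a level $\rho=4^j\sigma^2$, let $B_\rho=\{0,\sigma,2\sigma,4\sigma,\dots,2^j\sigma\}$.

A candidate $t$ is *$\rho$-eligible* if, for some $m$ and some integer $k\ge1$,

$$t\in Q_m,\qquad \mathrm{pen}(m,k)+\|t\|^2_{\le k}\le\rho. \tag{10}$$

It *passes at level $\rho$* if

$$T_l\big(([t']_b-[t]_b)(Y-t)\big)\le\tfrac1{50}\|t'-t\|^2+5\rho, \tag{11}$$

$$T_l\big(\pm[t]_b(Y-t)\big)\le\tfrac1{50}\|[t]_b\|^2+5\rho \tag{12}$$

for all $b\in B_\rho$, all $(m',l)$ with $\mathrm{pen}(m',l)\le4\rho$, and all $t'\in Q_{m'}$.

Take the smallest level $\rho$ for which some $\rho$-eligible candidate passes at every level $\rho'\ge\rho$. We let $\check s$ be such a candidate, and put $\check s=0$ if there is no such level.

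Building estimators from tests goes back to Le Cam and Birgé (see Birgé (2006)), and comparing across levels follows Lepski (1990). The telescoping sum (9) is modelled on the fundamental lemma of interpolation theory (Bergh and Löfström (1976)).

## 3. Main results

### 3.1. Risk bounds outside a few design points

**Theorem 3.1.** *Consider the framework of Section 2. For an integer $k\ge1$, set*

$$R_k(s)=\inf_{m\in\mathcal M}\left[\inf_{t\in S_m}\|s-t\|^2_{>k}+\sigma^2(D_m+k)e^{\Delta_m/k}\right].$$

*There is a universal integer $C$ such that, for all $s\in\mathbb R^n$ and all $k\ge1$,*

$$\mathbb E\|s-\tilde s\|^2_{>Ck}\le CR_k(s),\qquad \mathbb P\left[\|s-\tilde s\|^2_{>Ck}>CR_k(s)\right]\le e^{-k}.$$

**Comments:**

- The estimator does not depend on $k$. Taking $k=\lceil\Delta_m\rceil$ gives (3).
- Taking $k=\lceil\Delta_m+\xi\rceil$ with $\xi>0$ gives Gaussian-type deviations. With probability at least $1-e^{-\xi}$, the loss outside $C(\Delta_m+\xi)$ points is at most $C[\mathrm d^2(s,S_m)+\sigma^2(D_m+\Delta_m+\xi)]$.
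- The discarded points are those where the error is largest. They are not known to the statistician.

### 3.2. Bounds for the full quadratic risk

**Theorem 3.2.** *In the framework of Section 2, for all $s\in\mathbb R^n$,*

$$\mathbb E\|s-\check s\|^2\le C\inf_{m\in\mathcal M,\ k\ge1}\left[\mathrm d^2(s,S_m)+\sigma^2(D_m+k)e^{\Delta_m/k}+\|s\|^2_{\le k}\right].$$

The choice $k=\lfloor\Delta_m\rfloor$ gives (4), and hence the following.

**Corollary 3.1.** *For all $s\in\mathbb R^n$,*

$$\mathbb E\|s-\check s\|^2\le C\inf_{m\in\mathcal M}\left[\mathrm d^2(s,S_m)+\sigma^2D_m+\big(\sigma^2+\|s\|_\infty^2\big)\Delta_m\right]. \tag{13}$$

**Comments:**

- No bound on $\|s\|_\infty$ enters the construction, and the models are unbounded. Moreover $\|s\|_\infty^2$ multiplies the weight only, not the dimension.
- Our constants are large, and we make no claim that $\tilde s$ or $\check s$ can be computed efficiently. For small collections and errors with enough moments, the estimator of Baraud (2000) is much simpler and needs no term $\|s\|_{\le k}^2$.

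### 3.3. A lower bound

**Theorem 3.3.** *Let $D\ge1$, $k\ge1$ and $M\ge2^{12k}$ be integers. There exist an integer $n$, a collection of $M$ models of dimension at most $D$, a finite subset $\mathcal S$ of their union, and i.i.d. centered errors of variance $\sigma^2$ with the following properties. All elements of $\mathcal S$ have the same norm $\Lambda$, and every estimator $\hat s$ satisfies*

$$\max_{s\in\mathcal S}\mathbb E\|s-\hat s\|^2_{>k}\ \ge\ \frac{\Lambda^2}{16}\ \ge\ \frac{\sigma^2(D+k)M^{1/(2k)}}{6144}. \tag{14}$$

**Comments:**

- For this collection (5) holds with $e^{\Delta_m}=M(1+D)$. When $M>D$, the factor $(D_m+k)e^{\Delta_m/k}$ in Theorem 3.1 is therefore optimal, up to constants in front and in the exponent.
- Put $u=(\ln M)/k$. The right-hand side of (14) is at least $\sigma^2(D+\ln M)e^{u/2}/(6144u)$. A risk of order $\sigma^2(D+\ln M)$ thus requires discarding a number of points of order $\ln M$.
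- Let $M\to\infty$ with $D$ and $k$ fixed. On $\mathcal S$ the bound (4) is then of order $\Lambda^2$, and its last term dominates. By (14), this term is attained up to a constant.

## 4. Variable selection and adaptivity

Let $\psi_1,\dots,\psi_N$ be arbitrary vectors of $\mathbb R^n$. For $m\subset\{1,\dots,N\}$, let $S_m$ be the span of $\{\psi_j,\ j\in m\}$. Put $\lambda(m)=1+|m|\ln(eN/|m|)$, with $\lambda(\emptyset)=1$.

**Proposition 4.1.** *Take $\Delta_m=1+|m|+\ln\binom N{|m|}$. For all $s\in\mathbb R^n$ and all $m$,*

$$\mathbb E\|s-\tilde s\|^2_{>C\lambda(m)}\le C\left[\mathrm d^2(s,S_m)+\sigma^2\lambda(m)\right],$$

$$\mathbb E\|s-\check s\|^2\le C\left[\mathrm d^2(s,S_m)+(\sigma^2+\|s\|_\infty^2)\lambda(m)\right].$$

*Proof.* Condition (5) holds because $\sum_{d\ge0}(1+d)e^{-1-d}<1$. Since $D_m\le\Delta_m\le2\lambda(m)$, the result follows from (3) and (13). □

**Comment:** For ordered selection, with at most one model per dimension, take $\Delta_m=1+3\ln(1+D_m)$. The bracket in (13) is then of order $\mathrm d^2(s,S_m)+\sigma^2(1+D_m)+\|s\|_\infty^2\ln(e+D_m)$.

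Large collections are also what nonlinear approximation requires. Let $x_i=i/n$ and fix an integer $r\ge0$. For each partition $m$ of $[0,1]$ into $|m|$ dyadic intervals, let $S_m$ consist of the piecewise polynomials of degree at most $r$ on $m$. At most $4^{q-1}$ such partitions have $q$ pieces, so $\Delta_m=(r+3)|m|$ satisfies (5). Denote by $|\cdot|_{\alpha,l}$ the semi-norm of the Besov space $\mathcal B_{\alpha,l,\infty}$.

**Proposition 4.2.** *Let $1\le l\le\infty$ and $1/l<\alpha<r+1$. Let $s$ be continuous with $|s|_{\alpha,l}\le L$, and put $v=\sigma^2+\|s\|_\infty^2$. Then*

$$\frac1n\mathbb E\|s-\check s\|^2\le C(\alpha,l,r)\left[L^{\frac2{2\alpha+1}}\Big(\frac vn\Big)^{\frac{2\alpha}{2\alpha+1}}+\frac vn\right].$$

*Proof.* By Birgé and Massart (2000), for each $q\ge1$ there is a piecewise polynomial of degree at most $r$, on at most $C(\alpha,l,r)q$ dyadic intervals, within uniform distance $C(\alpha,l,r)Lq^{-\alpha}$ of $s$. Apply (13) with $q=1+\lfloor(nL^2/v)^{1/(2\alpha+1)}\rfloor$. □

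Thus one estimator attains the minimax rate in quadratic risk throughout this range, including $l<2$, under heteroscedastic errors with two moments.

## 5. A deviation inequality for trimmed empirical processes

From now on $\gamma=1/100$. Both upper bounds come from the following result.

**Theorem 5.1.** *There exist a universal integer $\kappa\ge1$ and a universal constant $A\ge1$ with the following property. Let $V\subset\mathbb R^n$ be a linear space of dimension at most $D$, where $D\ge1$. Let $\varphi_1,\dots,\varphi_n$ be 1-Lipschitz functions vanishing at 0. For an integer $k\ge1$, set*

$$Z=\sup_{y\in V}\ \min_{|I|\le\kappa k}\ \max_{J\supset I,\ |J|\le6\kappa k}\ \sum_{i\notin J}\big(\varphi_i(y_i)\varepsilon_i-\gamma y_i^2\big).$$

*Then, for all $z>0$,*

$$\mathbb P[Z>z]\le\left(\frac{A\sigma^2(D+k)}z\right)^{4k}. \tag{15}$$

The proof is given in Section 6.3. As in Lugosi and Mendelson (2021) and Oliveira and Resende (2023), we compare a trimmed sum with a truncated one and count the truncated terms. The new difficulty is that $y$ may have arbitrarily large coordinates, at positions that vary with $y$. The next lemma deals with this.

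Fix $\tau>0$ and an integer $K\ge1$. Write $\bar y$ for $y$ with its coordinates clipped to $[-\tau,\tau]$, and set

$$V(\tau)=\{y\in V:\ \|\bar y\|^2\le8K\tau^2\}.$$

Let $\eta_1,\dots,\eta_n$ be independent uniform random signs, independent of $\varepsilon$.

**Lemma 5.1.** *Assume $\sigma=1$. There are sets $V_R\subset V(\tau)$, indexed by the subsets $R$ of $\{1,\dots,n\}$, with the following properties.*

(i) *Each $y\in V(\tau)$ belongs to $V_R$ for a proportion at least $2^{-8K-1}$ of the sets $R$.*

(ii) *Let $F_1,\dots,F_n$ be measurable functions such that, for every real $w$, $F_i(\cdot,w)$ is $|w|$-Lipschitz and vanishes at 0. Then, for every $R$,*

$$\mathbb E\sup_{y\in V_R}\Big|\sum_{i=1}^n\eta_iF_i(\bar y_i,\varepsilon_i)\Big|\le34\,\tau\sqrt{K(D+K)}.$$

The proof combines the random sampling argument of Clarkson and Shor (1989) with a property of leverages used by Cohen et al. (2015).

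*Proof.* Set

$$h_i(R)=\sup\Big\{y_i^2:\ y\in V,\ \sum_{j\in R\cup\{i\}}y_j^2\le1\Big\}\in[0,1].$$

For $i\in R$, these are the diagonal entries of the orthogonal projector onto the restriction of $V$ to $R$. Hence $\sum_{i\in R}h_i(R)\le D$.

Call $R$ *good* if $\sum_{i=1}^nh_i(R)\le h:=8(D+K)$. For a good $R$, let

$$V_R=\{y\in V(\tau):\ |y_i|\le\tau\text{ for all }i\in R\}.$$

Otherwise let $V_R=\{0\}$.

To prove (i), fix $y\in V(\tau)$ and put $H=\{i:|y_i|>\tau\}$, so that $|H|\le8K$. Draw $R$ uniformly at random. It misses $H$ with probability at least $2^{-8K}$. Condition on this event. For $i\notin H$, the event $\{i\in R\}$ has probability $1/2$ and is independent of $h_i(R)$. Therefore

$$\mathbb E\sum_{i\notin H}h_i(R)=2\,\mathbb E\sum_{i\in R}h_i(R)\le2D.$$

The indices in $H$ contribute at most $8K$. By Markov's inequality, $R$ is good with conditional probability at least $1/2$, which proves (i).

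To prove (ii), we may assume that $R$ is good. Put $\varrho=\tau\sqrt{8K}$. Every $y\in V_R$ satisfies $\|y_R\|\le\|\bar y\|\le\varrho$, where $y_R$ is the restriction of $y$ to $R$.

The set $G=\{i:h_i(R)>1/2\}$ has at most $2h$ elements. By Cauchy–Schwarz, its contribution to the expectation is at most

$$\varrho\,\mathbb E\Big(\sum_{i\in G}\varepsilon_i^2\Big)^{1/2}\le\varrho\sqrt{2h}.$$

For $i\notin G$ and $y\in V$, we have $y_i^2\le h_i(R)(\|y_R\|^2+y_i^2)$, and hence $y_i^2\le2h_i(R)\|y_R\|^2$. So there are vectors $c_i$, with $\|c_i\|^2\le2h_i(R)$, such that $y_i=\langle c_i,y_R\rangle$ on $V$.

Given $\varepsilon$, the quantity $F_i(\bar y_i,\varepsilon_i)$ is a 1-Lipschitz function of $|\varepsilon_i|y_i$ that vanishes at 0. By the contraction inequality (Theorem 7.2), the indices outside $G$ contribute at most

$$2\varrho\,\mathbb E\Big\|\sum_{i\notin G}\eta_i|\varepsilon_i|c_i\Big\|\le2\varrho\sqrt{2h}.$$

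Finally, $3\varrho\sqrt{2h}\le34\,\tau\sqrt{K(D+K)}$. □

## 6. Proofs

We first record a consequence of Theorem 5.1. Put $\omega_{m,l}=e^{-4(l+\Delta_m)}$. Let $Z$ be the variable of that theorem, with $k=l$ and $\dim V\le D_m+1$. Since $D_m+1+l\le2(D_m+l)$, (15) gives

$$\mathbb P[Z>z]\le\omega_{m,l}\left(\frac{\mathrm{pen}(m,l)}z\right)^2\qquad\text{for }z\ge\mathrm{pen}(m,l). \tag{16}$$

Moreover $\mathrm{pen}(m,l)\le\Gamma\sigma^2l(1+D_m)e^{\Delta_m}$, so (5) yields

$$\sum_{m,l}\omega_{m,l}\,\mathrm{pen}^2(m,l)\le\Gamma^2\sigma^4\sum_{l\ge1}l^2e^{-4l}\sum_m(1+D_m)^2e^{-2\Delta_m}\le\Gamma^2\sigma^4. \tag{17}$$

### 6.1. Proof of Theorem 3.1

*Step 1: admissible candidates are close to each other.* Let $t$ be $(k,\rho)$-admissible and $t'$ be $(k',\rho')$-admissible, with models $m$ and $m'$. Put $l=k\vee k'$ and $\bar\rho=\rho\vee\rho'$. Then $\Gamma\sigma^2l\le\bar\rho$, so by (6) both $\mathrm{pen}(m,l)$ and $\mathrm{pen}(m',l)$ are at most $4\bar\rho$.

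Apply (8) to $(t,t')$ and to $(t',t)$. Each trimmed sum is at most $5\bar\rho$, and their arguments add up to $(t'-t)^2/2$. By (7),

$$\|t-t'\|_{>6\kappa(k\vee k')}\le\sqrt{20\bar\rho}\le5\sqrt{\rho\vee\rho'}. \tag{18}$$

*Step 2: $\tilde s$ is close to every admissible candidate.* Write $t_{j+1}-t_j=a_j+b_j$. By (18), $\|a_j\|\le5\sqrt{\rho_j}$, while $b_j$ has at most $6\kappa k_{j+1}$ nonzero coordinates. For each $j$,

$$\tilde s-t_j=\sum_{j\le i<\nu}a_i-\sum_{i<j}b_i.$$

We have $\rho_{i+1}\le\rho_i/4$ and $k_{i+1}\ge2k_i$. The first sum therefore has norm at most $10\sqrt{\rho_j}$, and the second has at most $12\kappa k_j$ nonzero coordinates.

Let $t$ be $(k,\rho)$-admissible. There is a $j$ with $k_j\le k$ and $\rho_j\le\rho$. Applying (18) to $t$ and $t_j$, we obtain

$$\|\tilde s-t\|_{>18\kappa k}\le15\sqrt\rho. \tag{19}$$

*Step 3: a good approximation of $s$ is admissible.* Fix an integer $k\ge1$. Choose $m$ and $t\in Q_m$ such that

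$$\|s-t\|_{>k}^2+\sigma^2(D_m+k)e^{\Delta_m/k}\le2R_k(s).$$

Let $Z_{m',l}$ be the variable of Theorem 5.1 for $V=S_{m'}+\mathbb Rt$, $\varphi_i(x)=x$ and the integer $l$. Set

$$W=\sup_{m'\in\mathcal M,\ l\ge k}\big(Z_{m',l}-\mathrm{pen}(m',l)\big)_+.$$

By (16), (17) and the inequality $\mathrm{pen}\ge\Gamma\sigma^2$,

$$\mathbb P[W>0]\le\sum_{m',\,l\ge k}\omega_{m',l}\le e^{-k},\qquad\mathbb EW\le\sum_{m',l}\omega_{m',l}\,\mathrm{pen}(m',l)\le\Gamma\sigma^2. \tag{20}$$

For $t'\in Q_{m'}$ and $y=t'-t$, we have coordinatewise

$$y(Y-t)-\tfrac14y^2\le y\varepsilon-\gamma y^2+2(s-t)^2.$$

Let $l\ge k$. In the definition of $T_l$, take for $I$ the union of the minimizing set for $y$ in $Z_{m',l}$ and the positions of the $k$ largest $|s_i-t_i|$. This shows that the left-hand side of (8) is at most

$$\mathrm{pen}(m',l)+W+2\|s-t\|_{>k}^2.$$

Let $\bar k$ be the power of 2 in $[k,2k)$, so that $\mathrm{pen}(m,\bar k)\le2\,\mathrm{pen}(m,k)$. Let $\rho$ be the smallest level that is at least $2\,\mathrm{pen}(m,k)+W+2\|s-t\|^2_{>k}$. Then $t$ is $(\bar k,\rho)$-admissible, and $\rho\le C(R_k(s)+W)$. By (19),

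$$\|s-\tilde s\|_{>37\kappa k}^2\le\big(15\sqrt\rho+\|s-t\|_{>k}\big)^2\le C\big(R_k(s)+W\big).$$

The theorem follows from (20). □

### 6.2. Proof of Theorem 3.2

We begin with a deterministic statement.

**Claim.** *If $t$ and $t'$ are both $\rho$-eligible and both pass at level $\rho$, then $\|t-t'\|^2\le C\rho$.*

Let us first deduce the theorem. Fix $m$ and $k$, and choose $t\in Q_m$ with $\|s-t\|^2\le\mathrm d^2(s,S_m)+\sigma^2$. Let $\rho_0$ be the smallest level that is at least

$$\mathrm{pen}(m,k)+\|t\|^2_{\le k}+25\|s-t\|^2.$$

Then $t$ is $\rho$-eligible for all $\rho\ge\rho_0$. Since $\|t\|_{\le k}\le\|s\|_{\le k}+\|s-t\|$, the level $\rho_0$ is at most a constant times the bracket in Theorem 3.2.

If $|u_i|\le|y_i|$ for all $i$, then coordinatewise

$$u(Y-t)\le(u\varepsilon-\gamma y^2)+\tfrac1{50}y^2+25(s-t)^2.$$

We use this inequality and Theorem 5.1 in two ways:

- For (11), take $V=S_{m'}+\mathbb Rt$, $y=t'-t$ and $\varphi_i(x)=[t_i+x]_b-[t_i]_b$.
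- For (12), take $V=\mathbb R[t]_b$, $y=\pm[t]_b$ and $\varphi_i(x)=x$.

In both cases $u_i=\varphi_i(y_i)$ and $\dim V\le D_{m'}+1$. This gives two variables $Z$ for each triple $(b,m',l)$. At a level $\rho=4^j\sigma^2\ge\rho_0$, the candidate $t$ can fail only if one of them exceeds $4\rho$. Since $|B_\rho|=j+2$, (16) and (17) give

$$\mathbb P[t\text{ fails at level }\rho]\le2(j+2)\frac{\Gamma^2\sigma^4}{(4\rho)^2}.$$

Let $\rho^*$ be the smallest level, at least $\rho_0$, such that $t$ passes at all levels $\rho\ge\rho^*$. It is almost surely finite by Borel–Cantelli. If $\rho^*>\rho_0$, then $t$ fails at $\rho^*/4$. Hence

$$\mathbb E\rho^*\le\rho_0+\sum_{\rho\ge\rho_0}4\rho\,\mathbb P[t\text{ fails at level }\rho]\le\rho_0+2\Gamma^2\sigma^2.$$

By construction, $\check s$ is also $\rho^*$-eligible and passes at level $\rho^*$. The claim gives $\|\check s-t\|^2\le C\rho^*$, and the theorem follows.

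We now prove the claim. Let $t$ and $t'$ satisfy (10) with $(m,k)$ and $(m',k')$ respectively. By symmetry we may assume $k\le k'$. Put $y=t-t'$.

By (6), $\mathrm{pen}(m,k')\le4\rho$. So (11) applies to $(t,t')$ and to $(t',t)$ with $b=0$ and $l=k'$. The two arguments add up to $y^2$, and (7) gives

$$\|y\|^2_{>6\kappa k'}\le4\gamma\|y\|^2+10\rho. \tag{21}$$

Since $\sigma^2\le\rho/k'\le\rho$, there is a $b\in B_\rho$ with $\rho/k'\le b^2\le4\rho/k'$. Write

$$y=u-u'+w,\qquad u=[t]_b,\quad u'=[t']_b.$$

Thus $w$ is the difference of $t$ and $t'$ after each is clipped to $[-b,b]$. We bound the three terms in turn.

By (10), only the $k'$ largest $|t_i'|$ can exceed $b$. Hence $\|u'\|^2\le\rho$.

Next, $|w_i|\le\min(|y_i|,2b)$. By (21),

$$\|w\|^2\le\|y\|^2_{>6\kappa k'}+24\kappa k'b^2\le4\gamma\|y\|^2+C\rho.$$

To bound $u$, we use the tests with the smaller index $l=k$. Apply (11) to $(t',t)$, and (12) to $t'$ and to $t$:

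$$\begin{aligned}
T_k\big((u-u')(Y-t')\big)&\le2\gamma\|y\|^2+5\rho,\\
T_k\big(u'(Y-t')\big)&\le2\gamma\rho+5\rho,\\
T_k\big(-u(Y-t)\big)&\le2\gamma\|u\|^2+5\rho.
\end{aligned}$$

The three arguments add up to $uy$. If $u_i\ne0$, the clipped value of $t_i$ is $b\,\mathrm{sign}(u_i)$, so $u_iw_i\ge0$. Therefore

$$u_iy_i\ge u_i^2-u_iu'_i\ge\tfrac12u_i^2-\tfrac12(u'_i)^2.$$

By (7) and the bound on $u'$,

$$\|u\|^2_{>6\kappa k}\le4\gamma\|y\|^2+4\gamma\|u\|^2+32\rho.$$

Also $\|u\|^2_{\le6\kappa k}\le6\kappa\|t\|^2_{\le k}\le6\kappa\rho$. Adding these two inequalities gives $\|u\|^2\le8\gamma\|y\|^2+C\rho$.

Altogether,

$$\|y\|^2\le3\big(\|u\|^2+\|u'\|^2+\|w\|^2\big)\le36\gamma\|y\|^2+C\rho.$$

As $36\gamma<1$, the claim follows. □

### 6.3. Proof of Theorem 5.1

By scaling we may assume $\sigma=1$. Let $C_0\ge1$ be the constant of Theorem 7.1. Choose an integer $\kappa\ge16C_0$, and put $K=\kappa k$ and $\theta=\gamma/14$. The constants $C_1,C_2,C_3$ below are universal.

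*Step 1: a fixed clipping level.* Fix $\tau>0$ and set

$$\beta=\theta\tau^2,\qquad\delta=\frac1\tau\sqrt{\frac{D+K}K}.$$

Let $\chi(x)=\max(-1,\min(x,1))$, and define

$$f_i(y)=\chi\big(\varphi_i(\bar y_i)\varepsilon_i/\beta\big),\qquad g_i(y)=\chi^2\big(\bar y_i\varepsilon_i/\beta\big),$$

$$X(y)=\max\Big(\Big|\sum_if_i(y)\Big|,\ \sum_ig_i(y)\Big).$$

The errors are centered and $|\chi(x)-x|\le x^2$. So for $y\in V(\tau)$, both $\sum_i|\mathbb Ef_i(y)|$ and $\sum_i\mathbb Eg_i(y)$ are at most

$$\|\bar y\|^2/\beta^2\le8K\delta^2/\theta^2.$$

Lemma 5.1 (ii) applies to $\beta f_i$ and to $\beta g_i/2$. Let $X_R=\sup_{y\in V_R}X(y)$. By symmetrization (Theorem 7.2), if $\delta\le1$ then

$$\mathbb EX_R\le\frac{16K\delta^2}{\theta^2}+\frac{204K\delta}\theta\le C_1K\delta,$$

with $C_1\ge1$.

Apply Theorem 7.1 to the variables $U_i=(i,\varepsilon_i)$ and the functions $\pm f(y)$ and $g(y)$. By continuity, $y$ may be restricted to a countable dense subset of $V_R$. Since $f_i^2\le g_i$ and $g_i^2\le g_i$, we may take $v=C_1K\delta$. With $x=K/2$, we obtain

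$$\mathbb P[X_R>K]\le C_0(2C_1\delta)^{K/(2C_0)} \tag{22}$$

when $2C_1\delta\le1$. The bound is trivial otherwise.

Let $\Omega(\tau)$ be the event that $X(y)>K$ for some $y\in V(\tau)$. On this event, Lemma 5.1 (i) shows that $X_R>K$ for a proportion at least $2^{-8K-1}$ of the sets $R$. Averaging (22) over $R$ gives

$$\mathbb P[\Omega(\tau)]\le2^{8K+1}C_0(2C_1\delta)^{K/(2C_0)}\le\left(\frac{C_2(D+K)}{K\tau^2}\right)^{K/(4C_0)}. \tag{23}$$

*Step 2: all clipping levels.* Given $z>0$, define $\tau_0$ by $z=\gamma K\tau_0^2/2$, and let $\tau_j=2^j\tau_0$. Summing the geometric series given by (23),

$$\mathbb P\Big[\bigcup_{j\ge0}\Omega(\tau_j)\Big]\le\left(\frac{C_3(D+K)}z\right)^{K/(4C_0)}.$$

Take $A=\max(1,\kappa C_3)$. Since $K/(4C_0)\ge4k$, this probability is at most the right-hand side of (15). It remains to show that $Z\le z$ outside the union.

Let $y\in V$, and let $j$ be the smallest index with $y\in V(\tau_j)$. We use the notation of Step 1 with $\tau=\tau_j$, so that $X(y)\le K$. Set

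$$I=\{i:\ |\bar y_i\varepsilon_i|>\beta\}.$$

Since $g_i(y)=1$ on $I$, we have $|I|\le K$.

For $i\notin I$, we have $\varphi_i(\bar y_i)\varepsilon_i=\beta f_i(y)$. If in addition $|y_i|>\tau$, then $|\varepsilon_i|\le\theta\tau$, and

$$\big|(\varphi_i(y_i)-\varphi_i(\bar y_i))\varepsilon_i\big|\le\theta\tau(|y_i|-\tau)\le\gamma(y_i^2-\bar y_i^2).$$

Thus $\varphi_i(y_i)\varepsilon_i-\gamma y_i^2\le\beta f_i(y)-\gamma\bar y_i^2$ for all $i\notin I$. Let $J\supset I$ with $|J|\le6K$. Since $|f_i|\le1$ and $X(y)\le K$,

$$\sum_{i\notin J}\big(\varphi_i(y_i)\varepsilon_i-\gamma y_i^2\big)\le7K\beta-\gamma\sum_{i\notin J}\bar y_i^2=\gamma\Big(\frac{K\tau^2}2-\sum_{i\notin J}\bar y_i^2\Big). \tag{24}$$

If $j=0$, the right-hand side is at most $z$. If $j\ge1$, then $y\notin V(\tau/2)$, so

$$\sum_{i\notin J}\bar y_i^2\ge\sum_{i\notin J}\min(y_i^2,\tau^2/4)\ge(8K-6K)\frac{\tau^2}4=\frac{K\tau^2}2.$$

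The right-hand side of (24) is then nonpositive. Hence $Z\le z$. □

### 6.4. Proof of Theorem 3.3

Set

$$L=2k,\qquad g=\max(1,\lfloor D/L\rfloor),\qquad\theta=32M^{-1/L}\le\tfrac12,\qquad\delta=\theta/g.$$

Divide $n=MLg$ points into $M$ blocks, and each block into $L$ groups of $g$ points. If $g\ge2$, let $S_m$ consist of the vectors supported by block $m$. If $g=1$, let it be spanned by the indicator of that block. In both cases $D_m\le D$.

A *transversal* of a block is a set containing one point from each of its groups. Let

$$\mathcal S=\{a\mathbf 1_F:\ F\text{ is a transversal of some block}\},\qquad a^2=\sigma^2(1-\delta)^2/\delta.$$

Then $\Lambda^2=2ka^2$. The second inequality in (14) follows from $a^2\ge\sigma^2gM^{1/L}/128$ and $kg\ge(D+k)/6$.

We use geometric errors, as Chen and d'Orsi (2022) do in a related problem. Let $\zeta_i$ be i.i.d. with $\mathbb P[\zeta_i=j]=(1-\delta)\delta^j$ for $j\ge0$. Put $\varepsilon_i=a(\zeta_i-\mathbb E\zeta_i)$, which has variance $\sigma^2$.

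Draw $F$ uniformly among all transversals, and let $m^*$ be its block. Observing $Y$ amounts to observing $X=\mathbf 1_F+\zeta$. The likelihood of $F$ is

$$(1-\delta)^n\,\delta^{\sum_iX_i-L}\ \mathbf 1\{X_i\ge1\text{ for all }i\in F\}.$$

So the posterior probability $\pi(m)$ of block $m$ is proportional to the number $w_m$ of its transversals on which $X\ge1$.

For the true block, $\mathbb Ew_{m^*}=(1+(g-1)\delta)^L\le2^L$. Hence $w_{m^*}\le8\cdot2^L$ with probability at least $7/8$.

Given $F$, the other blocks are independent. Each has $w_m\ge1$ with probability

$$\big(1-(1-\delta)^g\big)^L\ge(\theta/2)^L=16^L/M.$$

The number of such blocks is binomial, with mean $\mu\ge16^L/2\ge32\cdot2^L$. By Chebyshev's inequality, it is at least $\mu/2$ with probability at least $1-4/\mu\ge7/8$.

It follows that $\mathbb P[\pi(m^*)>1/2]\le1/4$. Any rule $\hat m$ based on the data therefore satisfies

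$$\mathbb P[\hat m=m^*]\le\tfrac14+\mathbb E\big[\pi(\hat m)\mathbf 1\{\pi(\hat m)\le1/2\}\big]\le\tfrac34.$$

If $s,s'\in\mathcal S$ lie in different blocks, then $\|s-s'\|^2_{>2k}=2ka^2$. So at most one block contains an $s\in\mathcal S$ with $\|\hat s-s\|^2_{>k}<ka^2/2$. Take this block as $\hat m$ when it exists. We conclude that $\|\hat s-a\mathbf 1_F\|^2_{>k}\ge ka^2/2$ with probability at least $1/4$. The Bayes risk is thus at least $ka^2/8=\Lambda^2/16$. □

## 7. Appendix

Let $U_1,\dots,U_n$ be independent random variables, and let $\mathcal G$ be a countable class of measurable functions bounded by 1 in absolute value.

**Theorem 7.1** (Talagrand (1996), Theorem 1.4). *Let $X=\sup_{g\in\mathcal G}\sum_ig(U_i)$, and let $v>0$ satisfy $v\ge\mathbb E\sup_{g\in\mathcal G}\sum_ig^2(U_i)$. There is a universal constant $C_0$ such that, for all $x>0$,*

$$\mathbb P\big[|X-\mathbb EX|\ge x\big]\le C_0\exp\left(-\frac x{C_0}\ln\Big(1+\frac xv\Big)\right).$$

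**Theorem 7.2** (Symmetrization and contraction; Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12). *Let $\eta_i$ be independent uniform random signs, independent of the $U_i$. Then*

$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_i\big(g(U_i)-\mathbb Eg(U_i)\big)\Big|\le2\,\mathbb E\sup_{g\in\mathcal G}\Big|\sum_i\eta_ig(U_i)\Big|.$$

*If $\mathcal T\subset\mathbb R^n$ is bounded and the $\phi_i$ are 1-Lipschitz and vanish at 0, then*

$$\mathbb E\sup_{t\in\mathcal T}\Big|\sum_i\eta_i\phi_i(t_i)\Big|\le2\,\mathbb E\sup_{t\in\mathcal T}\Big|\sum_i\eta_it_i\Big|.$$
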